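# Limiting the adaptation rate without losing convergence in uncertain over-actuated systems: A sharp clipping threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive control allocator can be made to respect actuator rate limits by clipping each element of its parameter update. This paper determines how deep the clipping can be before the guarantee of zero asymptotic allocation error is lost. Actuator effectiveness is assumed to be constant and positive, an ideal parameter matrix is assumed to lie within the inner projection bounds, and the commands are bounded in magnitude and rate. We prove that the error converges to zero, for all adaptation gains and without persistent excitation, if every clipping level is at least a fraction $\kappa^*$ of an explicit a priori peak of the update. The fraction depends on a single angle, which measures the asymmetry of the product of the Lyapunov matrix and the reference model matrix. When this product is symmetric, $\kappa^*=3-2\sqrt2\approx0.172$, for any number of axes and actuators. For every angle and every smaller fraction, we construct a three-axis, four-actuator allocator that fails to converge when its gains are small. A design calculation for the ADMIRE aircraft model illustrates the result.

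## 1. Introduction

Every actuator has a limited range and a limited speed. In an adaptive system, part of the available speed is spent on following the command and the rest on the motion of the adaptive parameters. An actuator rate limit therefore also limits how fast the system may learn.

Adaptive controllers for plants with magnitude and rate limits are developed by Leonessa et al. (2009), Yong and Frazzoli (2014) and Gaudio et al. (2019). These designs accommodate saturation by changing the reference signal or the reference dynamics. When actuators are redundant, a control allocator divides the total command among them (Johansen & Fossen, 2013). The adaptive allocator of Tohidi, Yildiz and Kolmanovsky (2019) enforces magnitude limits through an element-wise projection. In the absence of disturbances, its error converges to zero if the ideal parameters lie within the projection bounds. Tohidi and Yildiz (2022) add rate limits by also attenuating each element of the update signal when it becomes large. Their conclusion is an ultimate bound on the error.

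Nonlinear changes to an update signal are known to be delicate. The sign-sign identifier can diverge (Dasgupta & Johnson, 1986), and strict positive realness does not suffice for the signed output error identifier (Garnett et al., 1994). Positive results are available when the whole update is multiplied by one scalar. Yao and Palmer (2002) limit the rate of a prediction error estimator in this way. A factor that depends only on the Lyapunov function of the error can be absorbed by reshaping that function, as in the dead-zone analysis of Boffi et al. (2022). These arguments do not cover element-wise clipping, which changes the direction of the update.

This paper asks: "How much of each element of the update can be cut off before the allocator stops converging?" Let $\alpha\in[0,\pi/2)$ be the sector angle of $-PA_m$, where $A_m$ is the reference model matrix and $P$ is the Lyapunov matrix of the adaptive law. Under the assumptions of Section 3, it is enough to retain the fraction

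$$
\kappa^*(\alpha)=\begin{cases}\left(\sqrt2\cos\alpha-\sqrt{\cos2\alpha}\right)^2,&\sin^2\alpha\le 1/3,\\[2pt] \sin^2\alpha,&\sin^2\alpha\ge 1/3,\end{cases}\tag{1}
$$

of the a priori peak of each element. No smaller fraction works for all allocators with angle $\alpha$. We are not aware of an earlier sharp threshold for this problem. The proof modifies the usual Lyapunov function by a multiple of the squared distance from the error to a scaled copy of its reachable set.

Section 2 recalls the projection algorithm and Section 3 states the problem. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 contains the design example and Section 7 a summary.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\operatorname{sat}_\rho(y)=\max\{-\rho,\min\{y,\rho\}\}$. Differential equations and inequalities hold almost everywhere, along locally absolutely continuous solutions.

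Each element of $\theta\in\mathbb R^{r\times m}$ has an interval $\Omega_{ij}=[\theta^-_{ij},\theta^+_{ij}]$ and a tolerance $\zeta_{ij}>0$. The inner interval $\Omega^0_{ij}=[\theta^-_{ij}+\zeta_{ij},\theta^+_{ij}-\zeta_{ij}]$ contains zero in its interior. The conventional projection operator is

$$
\operatorname{Proj}(\theta_{ij},y)=\begin{cases}y(1-f_{ij}),&f_{ij}>0\ \text{ and }\ y\,df_{ij}/d\theta_{ij}>0,\\ y,&\text{otherwise},\end{cases}
$$

where

$$
f_{ij}=\frac{(\theta_{ij}-\theta^-_{ij}-\zeta_{ij})(\theta_{ij}-\theta^+_{ij}+\zeta_{ij})}{(\theta^+_{ij}-\theta^-_{ij}-\zeta_{ij})\zeta_{ij}}.
$$

The next two lemmas are standard.

**Lemma 2.1** (Lavretsky & Wise, 2013; Tohidi et al., 2019). *For $\gamma>0$, the interval $\Omega_{ij}$ is forward invariant under $\dot\theta_{ij}=\gamma\operatorname{Proj}(\theta_{ij},y(t))$. If $\theta_{ij}\in\Omega_{ij}$ and $\theta^*_{ij}\in\Omega^0_{ij}$, then*

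$$
|\operatorname{Proj}(\theta_{ij},y)|\le|y|,\qquad(\theta_{ij}-\theta^*_{ij})\big(y-\operatorname{Proj}(\theta_{ij},y)\big)\ge0.
$$

*If $\theta_{ij}\in\Omega^0_{ij}$, then $\operatorname{Proj}(\theta_{ij},y)=y$.*

**Lemma 2.2** (Moreau, 1965). *Let $P=P^T>0$ and let $\mathcal C$ be nonempty, closed and convex. Let $p$ be the point of $\mathcal C$ nearest to $e$ in the norm defined by $P$, and let $n=e-p$. Then $n^TP(\eta-p)\le0$ for all $\eta\in\mathcal C$. The function $e\mapsto\frac12n^TPn$ is continuously differentiable, with gradient $Pn$.*

We also use Barbalat's lemma: if a function has a finite limit at infinity and a uniformly continuous derivative, then its derivative tends to zero.

## 3. Problem statement

Consider the over-actuated plant $\dot x=Ax+B_vB\Lambda u$. The known matrix $B\in\mathbb R^{r\times m}$ has rank $r$ and nonzero columns $b_1,\dots,b_m$. The unknown matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ is constant, with $\lambda_j>0$. The aim of allocation is to achieve $B\Lambda u=v$, where $v\in\mathbb R^r$ is the total command. The allocator studied by Tohidi and Yildiz (2022) is

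$$
u=\theta^Tv,\qquad\dot e=A_me+B\Lambda u-v,\qquad Y_{ij}=-v_i\,b_j^TPe.\tag{2}
$$

Here $Y$ is the update signal, and $A_m^TP+PA_m=-Q$ with $P$ and $Q$ symmetric positive definite.

**Assumption 1.** There is a matrix $\theta^*$ with $B\Lambda\theta^{*T}=I$ and $\theta^*_{ij}\in\Omega^0_{ij}$. Also, $\theta_{ij}(0)\in\Omega_{ij}$.

**Assumption 2.** The command is Lipschitz, with $|v_i|\le M_i$ and $|\dot v_i|\le L_i$ for positive constants $M_i$ and $L_i$.

With $\tilde\theta=\theta-\theta^*$, the error dynamics are

$$
\dot e=A_me+\sum_{i,j}\lambda_j\tilde\theta_{ij}v_ib_j.\tag{3}
$$

Let $d_{ij}$ be the maximum of $|\tilde\theta_{ij}|$ over $\Omega_{ij}$. The coefficient of $b_j$ in (3) is then bounded by $c_j=\lambda_j\sum_id_{ij}M_i$. Define the reachable set $\mathcal R$ as the closure of

$$
\left\{\int_0^\infty\exp(A_m\tau)Bw(\tau)\,d\tau\ :\ w\text{ measurable},\ |w_j(\tau)|\le c_j\right\}.
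$$

It is compact, convex and symmetric about zero. The *a priori peak* of $Y_{ij}$ is

$$
\bar Y_{ij}=M_i\max_{\eta\in\mathcal R}|b_j^TP\eta|=M_i\sum_{k=1}^mc_k\int_0^\infty\left|b_j^TP\exp(A_m\tau)b_k\right|d\tau>0.\tag{4}
$$

When $e(0)=0$, this is the best bound on $|Y_{ij}|$ that follows from (3) and the magnitude bounds $d_{ij}$ and $M_i$ alone.

We study the adaptive law

$$
\dot\theta_{ij}=\gamma_i\operatorname{Proj}(\theta_{ij},S_{ij}),\qquad\gamma_i>0,\tag{5}
$$

where $S$ is a clipped version of $Y$.

**Definition 3.1.** The law (5) *retains the fraction* $\kappa\in(0,1)$ if each $S_{ij}(t)$ is measurable and lies between $\operatorname{sat}_{\kappa\bar Y_{ij}}(Y_{ij}(t))$ and $Y_{ij}(t)$.

The main example is $S_{ij}=\operatorname{sat}_{\rho_{ij}}(Y_{ij})$ with $\rho_{ij}\ge\kappa\bar Y_{ij}$. Its equations are locally Lipschitz, so their solutions are unique. The definition also permits asymmetric and time-varying levels. Since it only bounds the levels from below, a designer can meet it using upper bounds on $\lambda_j$ and $d_{ij}$.

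Along any solution, $\theta$ is bounded by Lemma 2.1, and $e$ is bounded because $A_m$ is Hurwitz. Consequently $e$, $\dot e$, $\theta$ and $Y$ are bounded and Lipschitz on $[0,\infty)$.

Finally, the *angle* $\alpha\in[0,\pi/2)$ of the pair $(A_m,P)$ is defined by

$$
\tan\alpha=\|J\|,\qquad J=Q^{-1/2}(A_m^TP-PA_m)Q^{-1/2}.\tag{6}
$$

This is the largest phase of $-PA_m$ in the sense of Wang et al. (2020). It is zero exactly when $PA_m$ is symmetric, for example when both matrices are diagonal.

**Problem statement:** For a given $\alpha$, which fractions $\kappa$ guarantee that $e\to0$ and $B\Lambda u-v\to0$ for every allocator with that angle, every choice of gains and every admissible command?

## 4. Clipped projection algorithm

Throughout this section, Assumptions 1 and 2 hold and (5) retains the fraction $\kappa$. Let $p$ be the point of $\kappa\mathcal R$ nearest to $e$ in the norm defined by $P$, and let $n=e-p$. The first lemma shows that this one vector $n$ controls the effect of all $rm$ limiters.

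**Lemma 4.1.** *At each time there are numbers $\delta_{ij}\in[0,1]$ such that*

$$
S_{ij}-Y_{ij}=\delta_{ij}\,v_i\,b_j^TPn.\tag{7}
$$

*Moreover,*

$$
\sum_jc_j|b_j^TPn|\le-\frac1\kappa\,n^TPA_mp.\tag{8}
$$

*Proof.* Since $p\in\kappa\mathcal R$,

$$
|Y_{ij}+v_ib_j^TPn|=|v_ib_j^TPp|\le\kappa\bar Y_{ij}.\tag{9}
$$

Thus $\operatorname{sat}_{\kappa\bar Y_{ij}}(Y_{ij})$ lies between $Y_{ij}$ and $Y_{ij}+v_ib_j^TPn$. The same is then true of $S_{ij}$, which proves (7).

Let $w$ be a constant vector with $|w_j|\le c_j$. Concatenating inputs in the definition of $\mathcal R$ shows that

$$
\eta(t)=\exp(A_mt)p+\kappa\int_0^t\exp(A_m\tau)Bw\,d\tau
$$

belongs to $\kappa\mathcal R$ for all $t\ge0$. By Lemma 2.2, $n^TP(\eta(t)-p)\le0$. Dividing by $t$ and letting $t\downarrow0$ gives $n^TP(A_mp+\kappa Bw)\le0$. The choice $w_j=c_j\operatorname{sign}(b_j^TPn)$ yields (8). ∎

Define

$$
\varphi(\kappa)=\begin{cases}\dfrac{(1+\kappa)^2}{8\kappa},&0<\kappa\le\frac13,\\[6pt]1-\kappa,&\frac13\le\kappa<1,\end{cases}\qquad
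\mu=1-\frac{\varphi(\kappa)}{\cos^2\alpha},\qquad
\beta=\min\left\{\frac12,\frac{1-2\kappa}{1-\kappa}\right\}.
$$

The function $\varphi$ is continuous and strictly decreasing, and the solution of $\varphi(\kappa)=\cos^2\alpha$ is the number $\kappa^*(\alpha)$ in (1). Hence $\mu$ has the sign of $\kappa-\kappa^*(\alpha)$.

**Lemma 4.2.** *For any vectors $e$ and $p$, with $n=e-p$,*

$$
(e-\beta n)^TPA_me-\frac{1-\beta}{\kappa}\,n^TPA_mp\le-\frac\mu2\,e^TQe.\tag{10}
$$

*Proof.* Put $\chi=\beta/(1-\beta)=\min\{1,\kappa^{-1}-2\}$. Then $1-\beta=1/(1+\chi)>0$ and $e-\beta n=(e+\chi p)/(1+\chi)$. By (6), $J$ is skew-symmetric and

$$
-2PA_m=Q^{1/2}(I+J)Q^{1/2}.
$$

With $\xi=Q^{1/2}e$ and $\eta=Q^{1/2}p$, the left side of (10) therefore equals

$$
-\frac{\|\xi\|^2+\xi^TK\eta+\kappa^{-1}\|\eta\|^2}{2(1+\chi)},\qquad K=(\chi-\kappa^{-1})I-(\chi+\kappa^{-1})J.
$$

Skew-symmetry also gives

$$
\|K\|^2=(\chi-\kappa^{-1})^2+(\chi+\kappa^{-1})^2\tan^2\alpha=\frac{(\chi+\kappa^{-1})^2}{\cos^2\alpha}-\frac{4\chi}\kappa.
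$$

Completing the square in $\eta$, the numerator above is at least

$$
\left(1-\frac\kappa4\|K\|^2\right)\|\xi\|^2=(1+\chi)\left(1-\frac{(1+\kappa\chi)^2}{4\kappa(1+\chi)\cos^2\alpha}\right)\|\xi\|^2.
$$

In both ranges of $\kappa$, we have $(1+\kappa\chi)^2/(4\kappa(1+\chi))=\varphi(\kappa)$. This proves (10). ∎

Let $V_0$ be the usual Lyapunov function and $V$ its modification:

$$
V_0=\frac12e^TPe+\sum_{i,j}\frac{\lambda_j\tilde\theta_{ij}^2}{2\gamma_i},\qquad V=V_0-\frac\beta2\,n^TPn.
$$

Since $0\in\mathcal R$, we have $n^TPn\le e^TPe$, and so $V\ge V_0/2\ge0$. We also need the nonnegative quantities

$$
D_{ij}=\tilde\theta_{ij}\big(S_{ij}-\operatorname{Proj}(\theta_{ij},S_{ij})\big),\qquad E_{ij}=(d_{ij}-|\tilde\theta_{ij}|)\,M_i\,|b_j^TPn|.
$$

**Lemma 4.3.** *Along every solution of (2) and (5),*

$$
\dot V\le-\frac\mu2\,e^TQe-\sum_{i,j}\lambda_j\big(D_{ij}+(1-\beta)E_{ij}\big).\tag{11}
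$$

*Proof.* From (3) and (5),

$$
\dot V_0=e^TPA_me+\sum_{i,j}\lambda_j\tilde\theta_{ij}(S_{ij}-Y_{ij})-\sum_{i,j}\lambda_jD_{ij}.\tag{12}
$$

By Lemma 2.2, the time derivative of $\frac12n^TPn$ is $n^TP\dot e$. Using (3) and (7),

$$
\dot V=(e-\beta n)^TPA_me+\sum_{i,j}\lambda_j(\delta_{ij}-\beta)\tilde\theta_{ij}v_ib_j^TPn-\sum_{i,j}\lambda_jD_{ij}.
$$

Because $\beta\le1/2$, we have $|\delta_{ij}-\beta|\le1-\beta$. The middle term is therefore at most

$$
(1-\beta)\Big(\sum_jc_j|b_j^TPn|-\sum_{i,j}\lambda_jE_{ij}\Big).
$$

Applying (8) and then (10) gives (11). ∎

We can now prove the main theorem.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, and let (5) retain a fraction $\kappa\ge\kappa^*(\alpha)$. Then, for every $e(0)$ and all gains $\gamma_i>0$,*

$$
e(t)\to0\qquad\text{and}\qquad B\Lambda u(t)-v(t)\to0.
$$

*If $\kappa>\kappa^*(\alpha)$, then also $\int_0^\infty e^TQe\,dt\le2V(0)/\mu$.*

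*Proof.* If $e\to0$, Barbalat's lemma gives $\dot e\to0$, and then (2) gives $B\Lambda u-v\to0$. So only the first limit needs proof.

*Case 1: $\kappa>\kappa^*(\alpha)$.* Here $\mu>0$. Integrating (11) gives the stated bound, and Barbalat's lemma gives $e\to0$.

*Case 2: $\kappa=\kappa^*(\alpha)$.* Here $\mu=0$. By (11), $V$ converges and all $D_{ij}$ and $E_{ij}$ are integrable. We first show that

$$
\limsup_{t\to\infty}|Y_{ij}(t)|\le\kappa\bar Y_{ij}.\tag{13}
$$

Suppose not. Since $Y$ is Lipschitz, there are $\varepsilon,h>0$ and intervals $I_k=[t_k,t_k+h]$, with $t_k\to\infty$, on which $|Y_{ij}|\ge\kappa\bar Y_{ij}+\varepsilon$. By (9), $M_i|b_j^TPn|\ge\varepsilon$ on these intervals. Integrability of $E_{ij}$ then gives

$$
\int_{I_k}(d_{ij}-|\tilde\theta_{ij}|)\,dt\to0.
$$

As $\theta$ is Lipschitz, $|\tilde\theta_{ij}|\to d_{ij}$ uniformly on $I_k$. For large $k$, both $\tilde\theta_{ij}$ and $S_{ij}$ thus have constant sign on $I_k$, and $|\tilde\theta_{ij}S_{ij}|\ge\kappa\bar Y_{ij}d_{ij}/2$ there. This contradicts

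$$
\int_{I_k}\tilde\theta_{ij}S_{ij}\,dt=\int_{I_k}D_{ij}\,dt+\frac{\tilde\theta_{ij}^2(t_k+h)-\tilde\theta_{ij}^2(t_k)}{2\gamma_i}\to0.
$$

Hence (13) holds. It implies $S-Y\to0$, so (12) gives

$$
\dot V_0\le-\tfrac12e^TQe+o(1)\qquad(t\to\infty).\tag{14}
$$

Fix $T>0$, and let $C$ denote constants independent of $t$ and $T$. Since $V_0$ is bounded, (14) shows that the integral of $e^TQe$ over $[t-T,t+1+T]$ is at most $C$ for all sufficiently large $t$. There are therefore times

$$
t_-\in[t-T,t],\qquad t_+\in[t+1,t+1+T]
$$

at which $e^TQe\le C/T$, and hence $|V-V_0|\le C/T$. Integrating (14) from $t_-$ to $t_+$ and using the convergence of $V$,

$$
\frac12\int_t^{t+1}e^TQe\,d\tau\le V_0(t_-)-V_0(t_+)+o(1)\le\frac CT+o(1).
$$

Let $t\to\infty$ and then $T\to\infty$. The integral on the left tends to zero. Since $e$ is Lipschitz, $e\to0$. ∎

**Corollary 4.5.** *Let Assumptions 1 and 2 hold, and take $S_{ij}=\operatorname{sat}_{\rho_{ij}}(Y_{ij})$ with $\rho_{ij}\ge\kappa^*(\alpha)\bar Y_{ij}$. Put $\bar\theta_{ij}=\max\{|\theta^-_{ij}|,|\theta^+_{ij}|\}$, and suppose that*

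$$
\sum_i\bar\theta_{ij}M_i\le U_j,\qquad\sum_i\big(\bar\theta_{ij}L_i+\gamma_i\rho_{ij}M_i\big)\le R_j.\tag{15}
$$

*Then $|u_j|\le U_j$, $|\dot u_j|\le R_j$ and $B\Lambda u-v\to0$.*

*Proof.* Lemma 2.1 gives $|\theta_{ij}|\le\bar\theta_{ij}$ and $|\dot\theta_{ij}|\le\gamma_i\rho_{ij}$. Substitute these bounds in $u_j=\sum_i\theta_{ij}v_i$ and its derivative. Convergence follows from Theorem 4.4. ∎

**Remark 1.** With the usual Lyapunov function, that is, with $\beta=0$, the same calculation requires $\kappa>1/(4\cos^2\alpha)$. This gives $1/4$ at $\alpha=0$ and nothing for $\alpha\ge\pi/3$. The distance term produces the sharp value, which is less than one for every angle. A similar two-regime dependence on matrix asymmetry appears in the price of anarchy bounds of Perakis (2007).

**Remark 2.** The proof that $e\to0$ uses only the error model (3), the form of $Y$ and the law (5). It therefore applies to any adaptive system of this form with a bounded Lipschitz regressor $v$ of any dimension. The command may be generated by feedback, provided that Assumption 2 holds. Stability of the outer loop remains the task of the controller.

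## 5. Sharpness of the threshold

Below the threshold, a periodic command can hold the parameters near the wrong end of their intervals. In one part of the period, a clipped parameter improves slowly while an unclipped one deteriorates quickly. In the other part, a small rotating command moves parameter error from the second back to the first, almost without loss. We first compute these drifts with frozen parameters, as in the theory of slow adaptation (Kokotović et al., 1985).

For a Hurwitz matrix $A_0\in\mathbb R^{2\times2}$, a Lyapunov matrix $P_0$ and a bounded signal $v:\mathbb R\to\mathbb R^2$, write

$$
H(t)=P_0\exp(A_0t),\qquad\rho=2\kappa\int_0^\infty\big(|H_{11}|+|H_{12}|\big)\,dt,
$$

$$
z(t)=\int_0^\infty H(\tau)v(t-\tau)\,d\tau,\qquad Y_i^0=-2v_iz_i.
$$

**Lemma 5.1.** *Let $\alpha\in[0,\pi/2)$, $0<\kappa<\kappa^*(\alpha)$ and $L>0$. There are a pair $(A_0,P_0)$ with angle $\alpha$ and a smooth periodic $v$ with the following properties. The signal satisfies $|v_i|\le1$ and $|\dot v_i|\le L$, and takes the value $(1,-1)^T$. Both $\sigma_1=\operatorname{sat}_\rho(Y_1^0)$ and $\sigma_2=Y_2^0$ have positive mean.*

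*Proof. Step 1: the matrices.* Put $s=\min\{1,4\kappa/(1+\kappa)\}$, so that $(1+\kappa)s-2\kappa=\varphi(\kappa)s^2$. For $g>0$, define $G\in\mathbb R^{2\times2}$ by

$$
G_{11}=1,\quad G_{12}=1-s,\quad G_{21}=1-s+2g\sin\alpha,\quad G_{22}=G_{12}G_{21}+g^2.
$$

Its elements are nonnegative, $\det G=g^2$, and

$$
G_{21}-G_{22}-\kappa(G_{11}+G_{12})=s^2\big(\varphi(\kappa)-\cos^2\alpha\big)-(g-s\sin\alpha)^2.\tag{16}
$$

Since $\varphi(\kappa)>\cos^2\alpha$, we can fix $g>0$ close enough to $s\sin\alpha$ that (16) is positive.

For $0\le\epsilon<1$, set

$$
P_0=\begin{bmatrix}1&\epsilon\\\epsilon&1\end{bmatrix},\qquad A_0=-G^{-1}P_0.
$$

Then $N=-P_0A_0$ equals $X^TG^TX$, where $X=G^{-T}P_0$. The symmetric part of $G$ has first element $1$ and determinant $g^2\cos^2\alpha$, so it is positive definite. The symmetric part $N_s$ of $N$ is therefore positive definite, and $A_0$ is Hurwitz.

In dimension two, the norm in (6) equals $|N_{21}-N_{12}|/(2\sqrt{\det N_s})$. This ratio is unchanged by transposition and congruence, and its value for $G$ is $\tan\alpha$. Thus $(A_0,P_0)$ has angle $\alpha$ for every $\epsilon$. Also,

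$$
\int_0^\infty H\,dt=-P_0A_0^{-1}=G.
$$

At $\epsilon=0$, the off-diagonal elements of $A_0$ are $G_{12}/g^2$ and $G_{21}/g^2$, which are nonnegative. Hence $H(t)$ has nonnegative elements and $\rho=2\kappa(G_{11}+G_{12})$. By (16) and the continuity of $\rho$ in $\epsilon$, we can fix $\epsilon>0$ such that

$$
\rho<\rho':=2(G_{21}-G_{22}).
$$

*Step 2: two commands.* For $v\equiv(1,-1)^T$, we have $\sigma_1\ge-\rho$ and $\sigma_2=\rho'$.

Next let $v=a(\cos\omega t,\sin\omega t)^T$. The frequency response of $H$ is $P_0/(\mathrm i\omega)+O(\omega^{-2})$, so

$$
z=\frac a\omega P_0(\sin\omega t,-\cos\omega t)^T+O(a\omega^{-2}).
$$

The means of $Y_1^0$ and $Y_2^0$ are therefore $q_1$ and $-q_2$, where

$$
q_i=a^2\big(\epsilon/\omega+O(\omega^{-2})\big)
$$

and $q_i/a^2$ does not depend on $a$. Fix $\omega$ so large that $q_1,q_2>0$ and $q_2/q_1<\rho'/\rho$. Then fix $a\in(0,1]$ so small that $a\omega\le L/2$ and $|Y_1^0|\le\rho$. Finally, choose $\ell$ with $\rho/q_1<\ell<\rho'/q_2$.

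*Step 3: concatenation.* Apply the constant command for a time $T$ and the rotating command for a time $\ell T$, and repeat. Multiply each piece by a smooth cutoff with values in $[0,1]$ and slope at most $L/2$ in magnitude. The cutoff vanishes near the ends of the piece and equals one outside end intervals whose length is independent of $T$. For large $T$, the resulting signal is smooth, meets the required bounds and takes the value $(1,-1)^T$.

Since $H$ decays exponentially, the cutoffs and transients change the integral of $\sigma_i$ over each piece by an amount bounded independently of $T$. Over one period, the integrals of $\sigma_1$ and $\sigma_2$ are thus at least

$$
T(\ell q_1-\rho)-O(1)\qquad\text{and}\qquad T(\rho'-\ell q_2)-O(1).
$$

Both are positive for large $T$. ∎

We now embed this construction in an over-actuated system where every element is clipped symmetrically, at exactly the same fraction of its peak.

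**Theorem 5.2.** *Let $\alpha\in[0,\pi/2)$, $0<\kappa<\kappa^*(\alpha)$ and $L>0$. There are an allocator with $r=3$, $m=4$ and angle $\alpha$, a smooth periodic command, and an initial state with $e(0)=0$, which satisfy Assumptions 1 and 2 with $M_i=1$ and $L_i=L$ and have the following property. If $S_{ij}=\operatorname{sat}_{\kappa\bar Y_{ij}}(Y_{ij})$ and the gains are sufficiently small, then $\|B\Lambda u-v\|\ge1$ at some time in every period. In particular, $e\not\to0$.*

*Proof.* Take $A_0$, $P_0$, $v_1$ and $v_2$ from Lemma 5.1, and set $v_3\equiv0$. Let $A_m=\operatorname{diag}(A_0,-1)$ and $P=\operatorname{diag}(P_0,1)$. This pair has angle $\alpha$. For $0<\nu\le1/5$, put $\Lambda=I$ and

$$
B=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&\nu&1&1\end{bmatrix},\qquad
\theta^*=\begin{bmatrix}1&0&0&0\\0&1&-\nu&0\\0&0&1&0\end{bmatrix}.
$$

Then $B\theta^{*T}=I$. Let $\zeta_{ij}=\nu$, and center $\Omega_{ij}$ at $\theta^*_{ij}$ with half-width

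$$
d_{11}=d_{22}=2,\qquad d_{33}=\nu^{-2},\qquad d_{ij}=3\nu\ \text{ otherwise}.
$$

Each inner interval contains $\theta^*_{ij}$ and zero in its interior. Since $c_1=c_2=2+6\nu$ and $c_3\ge\nu^{-2}$, formula (4) gives

$$
\kappa\bar Y_{11}=(1+3\nu)\rho,\qquad\bar Y_{22}\ge c_3\nu\ge1/\nu.\tag{17}
$$

Take $\nu$ small enough that $\kappa/\nu\ge\max|Y_2^0|$. Start from $e(0)=0$ and any admissible $\theta(0)$ with $\tilde\theta_{ii}(0)\ge2-\nu$ for $i=1,2$. Let $t_1\le\infty$ be the first time at which one of these two errors equals $2-2\nu$.

Before $t_1$, the input to (3) is $B\tilde\theta^Tv=2v+O(\nu)$. The possibly large element $\tilde\theta_{33}$ does not contribute, because $v_3=0$. Since $A_m$ is Hurwitz, $Y_{ii}$ differs from $Y_i^0$ by $O(\nu)$ and an exponentially decaying term. Saturation is 1-Lipschitz in both its argument and its level, so (17) yields

$$
|S_{ii}(t)-\sigma_i(t)|\le C\nu+C\exp(-t/C),\qquad i=1,2,\quad t<t_1,
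$$

with $C$ independent of $\nu$ and of the gains.

Fix $\nu$ so that $C\nu$ is smaller than the means of both $\sigma_i$. The integral of a periodic function minus its mean is bounded. Hence there is $C'>0$, independent of the gains, such that

$$
\int_{t'}^{t''}S_{ii}\,dt\ge-C'\qquad\text{for }0\le t'\le t''<t_1,\quad i=1,2.
$$

Let all gains be smaller than $\nu/C'$, and suppose that $\tilde\theta_{ii}(t_1)=2-2\nu$ at a finite $t_1$. Let $t_0<t_1$ be the last time at which $\tilde\theta_{ii}=2-\nu$. On $[t_0,t_1]$ this parameter lies in its inner interval, so its projection is inactive. Therefore

$$
-\nu=\gamma_i\int_{t_0}^{t_1}S_{ii}\,dt\ge-\gamma_iC'>-\nu,
$$

which is a contradiction. Thus $t_1=\infty$.

Whenever $v=(1,-1,0)^T$, the first component of $B\Lambda u-v$ is $\tilde\theta_{11}-\tilde\theta_{21}\ge2-5\nu\ge1$. By the first paragraph of the proof of Theorem 4.4, $e$ cannot tend to zero. ∎

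**Remark 3.** Theorems 4.4 and 5.2 solve the problem of Section 3: the admissible fractions are exactly those with $\kappa\ge\kappa^*(\alpha)$. This is a statement about the class of allocators with angle $\alpha$. A particular allocator with particular gains may tolerate deeper clipping.

The modified projection $\operatorname{Proj}_m$ of Tohidi and Yildiz (2022) is not a clipping law. It satisfies $|\operatorname{Proj}_m(\theta_{ij},Y_{ij})|\le|Y_{ij}|$, and it vanishes when $Y_{ij}$ is outside a prescribed band. For this operator, no fraction below one suffices, even at $\alpha=0$.

**Proposition 5.3.** *For every $\kappa\in(0,1)$, there is an allocator with $\alpha=0$, satisfying Assumptions 1 and 2 with a constant command, for which the law $\dot\theta_{ij}=\gamma\operatorname{Proj}_m(\theta_{ij},Y_{ij})$ with bands $[-\kappa\bar Y_{ij},\kappa\bar Y_{ij}]$ leaves a nonzero limiting error for all sufficiently small $\gamma$.*

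*Proof.* Take $r=1$, $B=[1\ \ 1]$, $\Lambda=I$, $A_m=-1$ and $P=M_1=1$. Let $\theta^*=[\frac12\ \ \frac12]$ and $\Omega_{1j}=[-\frac12,\frac32]$, so that $\bar Y_{1j}=2$. Choose $v\equiv1$, $e(0)=0$ and $\theta(0)=[\frac32\ \ \frac32]$.

With $w=\tilde\theta_{11}+\tilde\theta_{12}$, we have $\dot e=-e+w$, $w(0)=2$, $|Y_{1j}|=|e|\le2$ and $|\dot w|\le4\gamma$. Fix $T$ with $1-\exp(-T)>\kappa$. For small $\gamma$,

$$
(2-4\gamma T)(1-\exp(-T))>2\kappa,
$$

so both $e(T)$ and $w(T)$ exceed $2\kappa$. From then on the parameters are frozen, and $e$ tends monotonically to $w(T)>2\kappa$. ∎

In this example $Y$ starts inside its band and leaves it. The invariance of that band, asserted in Lemma 4.1 of the arXiv version of Tohidi and Yildiz (2022), therefore does not hold in general. The boundedness of $\theta$ and $\dot\theta$ under their operator is unaffected.

## 6. Application example

### 6.1. ADMIRE model

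The ADMIRE aircraft model, as used by Tohidi and Yildiz (2022), has a canard, two elevons and a rudder, with

$$
B=\begin{bmatrix}0&-4.2423&4.2423&1.4871\\1.6532&-1.2735&-1.2735&0.0024\\0&-0.2805&0.2805&-0.8823\end{bmatrix}.
$$

The symmetric bounds $U=(25,30,30,30)$ degrees lie within the surface limits, and each rate limit is $40$ degrees per second. Suppose that Assumptions 1 and 2 hold, that $\lambda_j\le1$, and that the first inequality in (15) is satisfied. Suppose also that $\sum_i\bar\theta_{ij}L_i$ uses at most half of each rate limit. This leaves $0.349$ rad/s for adaptation.

### 6.2. Design calculation

Choose $A_m=-aI$ with $a>0$, and $P=I$, so that $\alpha=0$. Since $d_{ij}\le2\bar\theta_{ij}$, we have $c_j\le2U_j$. With angles in radians, (4) gives

$$
\bar Y_{ij}\le\frac{M_i}a\sum_k2U_k|b_j^Tb_k|\le\frac{M_i}a\,N_j,\qquad N=(6.80,\ 46.05,\ 46.05,\ 15.83).
$$

Certifying the unclipped law from these peaks, with $e(0)=0$, allows $\sum_i\gamma_iM_i^2$ to be at most about $0.0076\,a$. Now clip at

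$$
(\rho_{i1},\rho_{i2},\rho_{i3},\rho_{i4})=\frac{M_i}a\,(1.17,\ 7.91,\ 7.91,\ 2.72).
$$

These levels exceed $(3-2\sqrt2)\bar Y_{ij}$. By Corollary 4.5, all actuator limits are met and the allocation error tends to zero whenever

$$
\sum_i\gamma_iM_i^2\le0.044\,a.
$$

The certified gain is about $5.8$ times larger, and the certificate holds for every initial error.

## 7. Summary

Element-wise clipping of the update of an adaptive control allocator was studied for constant positive actuator effectiveness, ideal parameters within the inner projection bounds, and commands bounded in magnitude and rate. Convergence is guaranteed for all allocators with angle $\alpha$ if and only if the retained fraction of the a priori peak is at least $\kappa^*(\alpha)$. The threshold does not depend on the number of axes or actuators, and it equals $3-2\sqrt2$ when $PA_m$ is symmetric. Under the design conditions (15), clipping at this level enforces actuator magnitude and rate limits while driving the allocation error to zero.
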